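# The Price of Staying Fair Under Positive Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive reinforcement can steer an applicant pool to a fair composition. We ask how far a selector must then depart from the merit ranking to keep it there. With N applicants per round and identical score distributions, selection by merit alone eventually eliminates all groups but one. Policies that divide the seats before seeing the scores, including the Fair-Greedy policy, override Ω(√N) merit decisions and lose Ω(1) total score per round. We show that the optimal costs are Θ(1) overrides and Θ(1/N) score, and find both leading constants for any number of groups. Under a four-fifths-type constraint, the optimal number of overrides has a closed form that does not depend on the target or the score distribution. The optimal score loss is given by a principal Dirichlet eigenvalue. If each group only has to survive, that eigenvalue is the number of pairs of groups.

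## 1. Introduction

In this paper, we study the cost of maintaining long-term fairness after it has been reached. We work in the model of Puranik et al. (2022), where a group's share of future applicants rises when its share of admissions exceeds its share of applications. For identical score distributions and large pools, their Fair-Greedy (FG) policy drives the pool to a target. Puranik et al. (2024) extend this result to several institutions, and observe that in the large-pool limit, selection by merit leaves the composition unchanged. In that limit, staying fair is free.

A finite pool behaves differently. Consider a college that has reached its target and now admits the highest scorers. In some years a group is admitted at a low rate by chance, so fewer of its members apply afterwards, and nothing restores the balance. The college must keep intervening, and each intervention rejects someone whom the merit ranking would have admitted. How few such rejections suffice, and how little score need be lost?

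Feedback can undermine fair decisions (Liu et al., 2018) and erode group participation (Zhang et al., 2019). The work closest in motivation is Pokharel et al. (2025), who show in a different model that chance alone separates identical groups under meritocratic selection. We determine the least cost of preventing such a separation.

The closest mathematical work concerns controlled survival. Horiguchi & Kobayashi (2024) relate the cost of preserving two types in a Moran process to a principal eigenvalue, and Budhiraja et al. (2021) represent Dirichlet eigenvalues of diffusions through ergodic control. We borrow the logarithmic transformation behind such results (Fleming, 1978). There the entropic or quadratic cost is part of the model. Here the cost comes from order statistics, and the selector acts after seeing the noise.

Our override problem is a discrete relative of ergodic singular control (Hynd, 2012), and its answer recalls the one-migrant-per-generation principle that goes back to Wright (1931). The entropy and product test functions used below are classical in population genetics (Littler, 1975; Kimura, 1955). Score bonuses for one-shot selection are studied by Mathioudakis et al. (2020).

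**Contributions** We find the optimal long-run number of overrides and the optimal long-run score loss, each up to a factor 1+o(1). The lower bounds hold for all policies, including randomized and history-dependent ones. The matching policies satisfy the fairness constraint in every round with probability one. They improve on FG, and on every policy whose action depends only on the applicant proportions, by factors of at least order √N and N respectively. To our knowledge, neither optimal cost was known even in order of magnitude.

## 2. MDP formulation and least-cost policies

There are K ≥ 2 groups. The mean composition θ_t of the pool lies in the probability simplex 𝒞 and starts at a target s̄ with positive coordinates. In each round, N applicants draw their groups g_j independently from θ_t. This is the Poisson model of Puranik et al. (2024), conditioned on the pool size and extended to K groups.

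The selector sees the groups and scores, and admits a set S of A = ⌊āN⌋ applicants, where ā ∈ (0,1). Let s_t and a_t be the vectors of group proportions among the applicants and the admitted. Then

$$\theta_{t+1}=[\theta_t+\eta(a_t-s_t)]_{\mathcal C},\tag{1}$$

where η > 0 is fixed and $[\cdot]_{\mathcal C}$ is Euclidean projection. Limits are taken as N → ∞.

**Score distributions** Scores X_j are i.i.d., independent of the groups, and have finite variance and a bounded density f. We assume that f is continuous and positive at a cutoff q satisfying P(X_j > q) = ā.

**Cost of fairness** Let S* consist of the A highest scorers. The number of *overrides* and the *score loss* are

$$M=|S^*\setminus S|,\qquad \ell=\sum_{j\in S^*}X_j-\sum_{j\in S}X_j .$$

For a set D in the interior of 𝒞, a policy is *D-fair* if almost surely θ_t ∈ D for all t. The projection in (1) is then never active. We define

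$$M_N^*(D)=\inf_{D\text{-fair}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E M_t,$$

and define $\ell_N^*(D)$ in the same way.

This constraint also controls admissions. The time average of a_t − s_t tends to zero by (1), and so does that of the martingale differences s_t − θ_t. For closed convex D, the long-run admitted shares therefore lie in D.

Two natural choices of D are the ratio region and the floor region,

$$R_\rho=\Big\{\theta:\min_i\frac{\theta_i}{\bar s_i}\ge\rho\max_i\frac{\theta_i}{\bar s_i}\Big\},\qquad F_\varepsilon=\{\theta:\min_i\theta_i\ge\varepsilon\}.$$

Taking ρ = 4/5 applies the four-fifths rule to participation.

**Existing policies** A policy is *score-blind* if it decides how many to admit from each group without using the current scores. It may still rank applicants within groups. Both FG and the value-iteration policy of Puranik et al. (2022) are score-blind.

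**Theorem 2.1.** *(a) If A ≥ 1 and S = S\* in every round, then almost surely θ_t reaches a vertex of 𝒞 and stays there. (b) Let D be a compact subset of the interior of 𝒞. There is c > 0 such that, for large N, every score-blind policy has 𝔼M ≥ c√N and 𝔼ℓ ≥ c in each round that starts in D.*

**Swap policy** This policy follows merit until the pool nears the boundary of R_ρ. It then moves a small batch of seats from the most over-represented group to the most under-represented one. It uses only the ranking of the scores. A rarely used reset procedure makes the constraint hold with probability one.

**Theorem 2.2.** *Fix γ, ρ₀ ∈ (0,1). Uniformly over $N^{-\gamma}\le\rho\le\rho_0$,*

$$M_N^*(R_\rho)=(1+o(1))\,\frac{(K-1)\,\eta\,(1-\bar a)}{2\log(1/\rho)} .\tag{2}$$

Since $R_{\varepsilon/m}\subset F_\varepsilon\subset R_{\varepsilon m}$ for $m=\min_i\bar s_i$, formula (2) also holds for F_ε, with ε in place of ρ, when $N^{-\gamma}\le\varepsilon\to0$.

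**Bonus policy** Score loss is minimized by a different intervention. The *bonus rule* with vector b admits the A applicants with the largest $X_j+b_{g_j}$. To choose b, define

$$\Sigma=\operatorname{diag}(\theta)-\theta\theta^\top,\qquad \mathcal LW=\tfrac12\operatorname{tr}(\Sigma\nabla^2W),\qquad\Gamma(W)=\nabla W^\top\Sigma\nabla W .$$

The Wright–Fisher operator 𝓛 is symmetric with respect to $d\nu=d\theta/\prod_i\theta_i$. Its principal Dirichlet eigenvalue on D is

$$\Lambda(D)=\inf_h\frac{\frac12\int\Gamma(h)\,d\nu}{\int h^2\,d\nu},\tag{3}$$

where h ranges over nonzero Lipschitz functions supported in the interior of D. Our policy uses a regularized version of the bonus $b=\frac{\eta(1-\bar a)}{Nf(q)}\nabla\log h$, with h the principal eigenfunction, together with the same reset procedure.

**Theorem 2.3.** *Let D be a fixed compact convex subset of the interior of 𝒞, with s̄ in the interior of D. Then*

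$$\ell_N^*(D)=(1+o(1))\,\Lambda(D)\,\frac{\eta^2(1-\bar a)^2}{Nf(q)} .\tag{4}$$

By Lemma A.5(i), this policy also averages O(1) overrides per round. As the constraint is relaxed, the constant in (2) tends to zero. The constant in (4) does not, even if we ask for only one expected applicant per group.

**Theorem 2.4.** *If 1/N ≤ ε_N → 0, then*

$$\ell_N^*(F_{\varepsilon_N})=(1+o(1))\binom K2\frac{\eta^2(1-\bar a)^2}{Nf(q)} .\tag{5}$$

All proofs are in Appendix A.

## 3. Numerical evaluation

We evaluate the asymptotic formulas at the synthetic parameters of Puranik et al. (2022): two groups, target share 0.4, ā = 0.3, η = 0.05, and Gaussian scores of unit variance. These values are not simulation results.

**Overrides:** The four-fifths region allows shares from about 0.348 to 0.455. Formula (2) gives 0.078 overrides per round, or one per thirteen rounds on average. At the target, a normal approximation shows that the best score-blind division needs about 0.18√N per round, which is 18 when N = 10⁴.

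**Score loss:** Here f(q) ≈ 0.348. By (5), preserving both groups costs about 0.0035/N score units per round, summed over the entire admitted class.

**Time scale:** Under merit selection, a step from the target has standard deviation about 0.037/√N. Leaving the four-fifths region thus takes on the order of N rounds, and our averages describe horizons longer than that.

## 4. Conclusion

Under positive reinforcement, a finite pool needs continuing intervention to stay fair, but far less than existing policies apply. Occasional swaps minimize the number of displaced applicants, while small bonuses minimize the loss of score. Our results assume identical score distributions and a constant step size. Groups whose distributions differ slightly, so that bias and chance are comparable, are a natural next case.

## A. Proofs

We first fix notation and then prove the four theorems. Two lemmas follow, and their proofs do not use the theorems. Lemma A.5 estimates the costs of one round, and Lemma A.6 provides the reset procedure.

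Consider one round, from θ to θ′. Write Δ = θ′ − θ, ΔW = W(θ′) − W(θ) and $\theta_*=\min_i\theta_i$. Put

$$\delta=(\log N)^{-3},\qquad\sigma^2=\eta^2\Big(\frac1A-\frac1N\Big),\qquad\kappa=\frac{\bar a(1-\bar a)}{f(q)} .$$

Then

$$\frac{A\sigma^2}{\eta}\sim\eta(1-\bar a),\qquad Nf(q)\frac{\eta^2}{A^2}\sim\frac{\sigma^2}{\kappa},\qquad\kappa\sigma^2\sim\frac{\eta^2(1-\bar a)^2}{Nf(q)} .\tag{6}$$

Constants c, C > 0 do not depend on N or θ, and all estimates are uniform over the states considered. A quantity is *negligible* if it is O(N⁻ᵏ) for every k. An event is *overwhelming* if its complement has negligible probability. If a variable has polynomially bounded second moment, restricting it to an overwhelming event changes its mean negligibly. We use this without further comment.

Let d_i be the number of members of group i in S minus the number in S*. Before projection,

$$\Delta=\xi+\frac\eta A d,\qquad \xi=\eta\sum_j\Big(\frac{\mathbf 1\{j\in S^*\}}A-\frac1N\Big)e_{g_j},$$

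where e_i are the unit vectors. Given the scores, the summands are independent. Their coefficients are O(1/N), sum to zero, and have squares summing to σ². Direct calculation and Bernstein's inequality give

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=\sigma^2\Sigma,\qquad P(|\xi_i|>uz)\le2e^{-cNu^2z}\quad(z\ge\theta_i,\ 0<u\le1).\tag{7}$$

Let τ be the midpoint of the A-th and (A+1)-th highest scores. Then

$$\ell=\sum_{j\in S\triangle S^*}|X_j-\tau| .\tag{8}$$

For any given x ≥ 1/N, the following event is overwhelming:

$$\text{no interval of length }x\text{ contains more than }N^{1.1}x\text{ scores.}\tag{9}$$

To see this, apply Chernoff's bound to each interval [X_j, X_j + x].

All lower bounds use telescoping. Suppose V is bounded on D, and 𝔼[cost + ΔV] ≥ J for every θ ∈ D and every selection rule with θ′ ∈ D. Then every D-fair policy has long-run cost at least J.

**Theorem A.1.** *Merit selection almost surely reaches a vertex. On compact subsets of the interior of 𝒞, score-blind policies have 𝔼M ≥ c√N and 𝔼ℓ ≥ c.*

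*Proof.* Under merit selection, stop the unprojected process when some coordinate first becomes nonpositive. By (7) this is a bounded martingale, so it converges. Its increments lie in $\frac{\eta}{AN}\mathbb Z^K$, so it is eventually constant.

At any state with at least two positive coordinates, a nonzero increment has positive probability. Hence the stopping time is almost surely finite. The projection of a vector x with coordinate sum one has coordinates (x_i − u)⁺ for some u ≥ 0. A nonpositive coordinate therefore becomes zero and remains zero. Repeating the argument on the resulting face proves the first claim.

For a score-blind policy, condition on the groups and on the chosen division of seats. The set S* is uniformly random, so its number of members from group 1 is hypergeometric. On an overwhelming event for the groups, this number has variance at least cN, and hence largest atom $O(N^{-1/2})$. Thus 𝔼M ≥ 𝔼|d₁| ≥ c√N. Lemma A.5(i) then gives 𝔼ℓ ≥ c. □

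**Theorem A.2.** *Formula (2) holds uniformly over $N^{-\gamma}\le\rho\le\rho_0$.*

*Proof.* Put L = log(1/ρ), $x_i=\theta_i/\bar s_i$ and $\omega(\theta)=\log(\max_ix_i/\min_ix_i)$. Then R_ρ = {ω ≤ L}, and $\theta_*\ge cN^{-\gamma}$ on this set.

Let $V=\sum_i\theta_i\log x_i$. This function is bounded and convex, and $\partial_iV-\partial_jV=\log(x_i/x_j)$. If |v_k| ≤ 2δθ_k for all k, then

$$V(\theta+v)-V(\theta)=\nabla V\cdot v+\frac{1+O(\delta)}2\sum_k\frac{v_k^2}{\theta_k}.\tag{10}$$

By (7), the event 𝓔 = {|ξ_k| ≤ δθ_k for all k} is overwhelming. Also $\mathbb E\sum_k\xi_k^2/\theta_k=(K-1)\sigma^2$ at every state.

*Lower bound.* The vector d is a sum of M vectors of the form e_j − e_i. On 𝓔 we have ω(θ+ξ) ≤ L + 3δ, so convexity gives

$$V(\theta')\ge V(\theta+\xi)-\frac\eta A(L+3\delta)M .$$

Applying (10) with v = ξ, we obtain

$$\mathbb E\Big[\frac\eta A(L+3\delta)M+\Delta V\Big]\ge(1-o(1))\frac{(K-1)\sigma^2}2 .$$

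Telescoping and (6) prove the lower bound.

*Upper bound.* Fix ζ ∈ (0,1/4) and let r = ⌈log³N⌉. If ω ≤ (1−3ζ)L, propose S*. Otherwise let i maximize and j minimize x_k. Propose to replace the r lowest members of group i in S* by the r highest members of group j outside S*. Add to 𝓔 the requirement that each group has at least r members inside S* and r outside. The event remains overwhelming.

We apply Lemma A.6 with G = {ω ≤ (1−2ζ)L} and the convex set G⁺ = {ω ≤ (1−ζ)L}. On 𝓔 we have |Δ_k| ≤ 2δθ_k, so steps from G end in G⁺. A perturbation of size O(1/N) changes ω by o(1), so the lemma's margin condition holds.

Given θ, the proposed d and M are deterministic. Since $r^2/(N^2\theta_*)=o(1/N)$, equation (10) gives

$$\mathbb E[\Delta V\,\mathbf 1_{\mathcal E}]\le(1+o(1))\frac{(K-1)\sigma^2}2-\frac\eta A(1-3\zeta)LM .$$

Thus U = AV/(η(1−3ζ)L) satisfies the lemma's cost condition, with J equal to the right side of (2) divided by 1−3ζ.

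For the barrier, let β = log²N and

$$\Psi=e^{-\beta(1-2\zeta)L}\Big(\sum_kx_k^\beta\Big)\Big(\sum_kx_k^{-\beta}\Big).$$

The product of the two sums lies between $e^{\beta\omega}$ and $K^2e^{\beta\omega}$. So Ψ ≥ 1 outside G and Ψ ≤ K² on G. Moreover, Ψ is negligible on {ω ≤ (1−5ζ/2)L}. This set contains a fixed neighborhood of s̄ and, on 𝓔, both ends of every step without a swap.

For a step with a swap, let p and p′ be the probability vectors proportional to $x_k^\beta$ and $x_k^{-\beta}$. Then $\partial_k\log\Psi=\beta(p_k-p'_k)/\theta_k$. We have $p_i,p'_j\ge1/K$ and $p'_i,p_j\le e^{-\beta\omega}=o(1)$, and also $\theta_j\le C\theta_*$. Hence

$$\nabla\Psi\cdot(e_j-e_i)\le-c\beta\Psi/\theta_* .$$

Next, $|\partial_k\partial_l\Psi|\le C\beta^2\Psi/(\theta_k\theta_l)$ and $\mathbb E\sum_k\Delta_k^2\mathbf 1_{\mathcal E}/\theta_k^2\le C/(N\theta_*)$. On 𝓔, Ψ changes by a bounded factor along the step, because βδ → 0. Up to a negligible term, Taylor's theorem gives

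$$\mathbb E[\Delta\Psi\,\mathbf 1_{\mathcal E}]\le\frac{\beta\Psi}{N\theta_*}(C\beta-cr)\le0 .$$

Lemma A.6 therefore applies. Letting ζ → 0 completes the proof. □

**Theorem A.3.** *Formula (4) holds for every compact convex D in the interior of 𝒞 that has s̄ in its interior.*

*Proof.* By (3), Λ is monotone under inclusion. It is also continuous under dilations about s̄, because the coefficients are continuous and nondegenerate near D. A smooth convex domain fits between any two distinct dilates. We can therefore approximate D strictly from inside or outside by a smooth convex domain Ω ∋ s̄ whose eigenvalue Λ = Λ(Ω) is arbitrarily close to Λ(D).

On such a domain, the uniformly elliptic operator 𝓛 has a principal eigenfunction h that is smooth up to the boundary. It satisfies 𝓛h = −Λh and 0 < h ≤ 1 in Ω, with h = 0 and ∇h ≠ 0 on ∂Ω (Evans, 2010, §§6.3–6.5). For y = −log h,

$$\mathcal Ly=\Lambda+\tfrac12\Gamma(y).\tag{11}$$

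*Lower bound.* Take Ω ⊃ D, V = κy and b = −(η/A)∇V(θ). Let 𝓔 be the event that $|\xi|\le N^{-2/5}$ and (9) holds with $x=2N^{-1/2}$. On 𝓔, every selection with θ′ ∈ D satisfies

$$|V(\theta')-V(\theta+\xi)+b\cdot d|\le C\Big(|\xi|+\frac{|d|}N\Big)\frac{|d|}N .$$

If $M\le N^{2/3}$, the right side is at most $\delta\sum_i|d_i|/N$. Otherwise (8) and (9) give $\ell\ge N^{1/6}$, so the right side, which is bounded, is at most δℓ. Thus Lemma A.5(iii) applies with w_i = 1/N. By (6), (7) and (11),

$$\mathbb E[\ell+\Delta V]\ge\sigma^2\Big(\mathcal LV-\frac{\Gamma(V)}{2\kappa}\Big)-o(1/N)=\kappa\sigma^2\Lambda-o(1/N).$$

Telescoping and letting Λ → Λ(D) prove the lower bound.

*Upper bound.* Take Ω with closure in the interior of D, and fix ζ ∈ (0,1/6). Define

$$\varphi(y)=(1+2\zeta)y+\zeta y^2/2,\qquad U=\kappa\varphi(y),\qquad\Psi=N^{-10}e^{100y}.$$

Let $G=\{h\ge N^{-1/10}\}$ and $G^+=\{h\ge N^{-1/10}/2\}$. The convex hull of G⁺ lies in Ω, so the margin condition of Lemma A.6 holds.

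On G, propose the bonus rule with b = −(η/A)∇U, so that $|b|=O(N^{-0.9}\log N)$. All members of S△S* have scores within 2|b| of τ. By (7), and (9) with $x=N^{-0.85}$, the event $\mathcal E=\{|\xi|\le N^{-2/5},\ M\le N^{1/4}\}$ is overwhelming.

On 𝓔 we have $|\Delta|\le2N^{-2/5}$. So h changes by a factor 1+o(1) along the step, which ends in G⁺. Lemma A.5(ii), (6) and (7) give

$$\mathbb E[\Delta\mathbf 1_{\mathcal E}]=-\sigma^2\varphi'\Sigma\nabla y+o\Big(\frac{\varphi'}{Nh}\Big),\qquad\mathbb E[\Delta\Delta^\top\mathbf 1_{\mathcal E}]=\sigma^2\Sigma+O(N^{-1.15}),$$

$$\mathbb E\ell=(1+o(1))\,\kappa\sigma^2\varphi'^2\,\Gamma/2,$$

where Γ now denotes Γ(y).

Let W = ψ(y) be either U or Ψ. Its derivatives of order k = 1, 2, 3 are $O(\psi'/h^k)$. The third-order Taylor remainder is therefore $O(\psi'h^{-2}N^{-1.1})$. Using (11),

$$\mathbb E[\Delta W\mathbf 1_{\mathcal E}]=\sigma^2\Big[\psi'\Lambda+\Big(\frac{\psi'+\psi''}2-\psi'\varphi'\Big)\Gamma+o\Big(\frac{\psi'\varphi'}{h^2}\Big)\Big].\tag{12}$$

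Since ∇h ≠ 0 on ∂Ω, there is y₁, depending only on Ω, such that Γ ≥ c/h² and Λy ≤ Γ/8 whenever y ≥ y₁.

Take W = U. From φ′ ≥ 1+2ζ we get φ′−1 ≥ 3ζφ′/2, and hence φ′² − φ′ − φ″ ≥ ζφ′²/2. Therefore

$$\mathbb E[(\ell+\Delta U)\mathbf 1_{\mathcal E}]\le\kappa\sigma^2\Big[(1+2\zeta+\zeta y)\Lambda-\frac\zeta4\varphi'^2\Gamma+o\Big(\frac{\varphi'^2}{h^2}\Big)\Big].$$

For y ≥ y₁, the negative term absorbs both ζyΛ and the error. For y ≤ y₁, the error is o(1). The cost condition of Lemma A.6 thus holds with J = κσ²[(1+2ζ+ζy₁)Λ + o(1)].

Now take W = Ψ. The bracket in (12) becomes

$$\psi'\big[\Lambda+(101/2-\varphi')\Gamma+o(\varphi'/h^2)\big].$$

This is negative when y exceeds a fixed constant, and is O(N⁻¹⁰) otherwise. Also Ψ ≥ 1 outside G, and Ψ = O(N⁻¹⁰) near s̄. So Lemma A.6 applies. Letting ζ → 0 and then Λ → Λ(D) completes the proof. □

**Theorem A.4.** *Formula (5) holds whenever 1/N ≤ ε_N → 0.*

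*Proof. Upper bound.* The function $h=\prod_i\theta_i$ satisfies $\mathcal Lh=-\binom K2h$. For fixed small ε, the function $h_\varepsilon=(h-2\varepsilon)^+$ is supported in the interior of F_ε. Integration by parts gives $\frac12\int\Gamma(h_\varepsilon)\,d\nu=-\int h_\varepsilon\mathcal Lh\,d\nu$, so

$$\Lambda(F_\varepsilon)\le\binom K2\frac{\int h_\varepsilon\,d\theta}{\int h_\varepsilon^2/h\,d\theta}\longrightarrow\binom K2\qquad(\varepsilon\to0).$$

Since $F_\varepsilon\subset F_{\varepsilon_N}$ for large N, Theorem A.3 gives the upper bound.

*Lower bound.* It suffices to treat $F_{1/N}$. Fix α ∈ (0,1), let $\mu=N^{-2/3}$, and put

$$V=-\alpha\kappa\sum_i\log(\theta_i+\mu),\qquad b_i=\frac{\eta\alpha\kappa}{A(\theta_i+\mu)}=O(N^{-1/3}).$$

By (7), the event 𝓔 = {|ξ_i| ≤ δ(θ_i+μ) for all i} is overwhelming. On this event, convexity gives

$$V(\theta')\ge V(\theta+\xi)-b\cdot d-2\delta\sum_ib_i|d_i|.$$

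Write $u_i=\theta_i/(\theta_i+\mu)$ and $Q=\sum_i\theta_i/(\theta_i+\mu)^2$. For large N we have Q ≥ 1/2. Also $\sum_iu_i^2\le(\sum_iu_i)^2\le Q$, by Cauchy–Schwarz. Apply Lemma A.5(iii) with w = 2b, and expand V(θ+ξ) to second order:

$$\begin{aligned}\mathbb E[\ell+\Delta V]&\ge\frac{\kappa\sigma^2}2\Big[\alpha\Big(Q-\sum_iu_i^2\Big)-\alpha^2\Big(Q-\big(\textstyle\sum_iu_i\big)^2\Big)-o(Q)\Big]\\&\ge\frac{\kappa\sigma^2}2\Big[\frac{\alpha(1-\alpha)}2Q+\alpha^2\big(\textstyle\sum_iu_i\big)^2-\alpha K\Big].\end{aligned}$$

If all $\theta_i\ge N^{-1/2}$, then every u_i = 1−o(1), and the last bracket is at least α²K² − αK − o(1).

Otherwise some θ_i lies in $[N^{-1},N^{-1/2}]$. The function x/(x+μ)² is unimodal, so checking the endpoints gives $Q\ge N^{1/3}/4$. The bracket then tends to infinity, and the same lower bound holds. Telescoping and letting α → 1 prove (5). □

**Lemma A.5.** *The following hold uniformly over θ ∈ 𝒞.*

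*(i) For w ≥ 0,*

$$\mathbb E\sum_j(w_{g_j}-|X_j-\tau|)^+\le2\|f\|_\infty N\sum_i\theta_iw_i^2 .$$

*Consequently, every selection rule satisfies $(\mathbb EM)^2\le2\|f\|_\infty N\,\mathbb E\ell$.*

*(ii) If |b| → 0, the bonus rule has 𝔼d = Nf(q)Σb + o(N|b|). Both its expected loss and $Y(b)=\mathbb E\max_S(b\cdot d-\ell)$ equal $(1+o(1))\frac12Nf(q)\,b^\top\Sigma b$.*

*(iii) Let w ≥ 0 and |b|, |w| → 0. Let V be polynomially bounded in N on D, and let θ, θ′ ∈ D. Suppose that on an overwhelming event 𝓔,*

$$V(\theta')\ge V(\theta+\xi)-b\cdot d-\delta\Big(\ell+\sum_iw_i|d_i|\Big).$$

*Then, up to a negligible term,*

$$\mathbb E[\ell+\Delta V]\ge\mathbb E[(V(\theta+\xi)-V(\theta))\mathbf 1_{\mathcal E}]-\frac{1+o(1)}2Nf(q)\,b^\top\Sigma b-C\delta N\sum_i\theta_iw_i^2 .$$

*Proof.* (i) Let H_j be the A-th highest score among the applicants other than j. It is independent of X_j, and |X_j − H_j| ≤ 2|X_j − τ|. So $P(|X_j-\tau|\le u)\le4\|f\|_\infty u$. Integrating in u and using the independence of groups and scores gives the first claim.

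By (8), $2xM\le\ell+\sum_j(x-|X_j-\tau|)^+$ for all x ≥ 0. Taking expectations and optimizing over x gives the second claim.

(ii) Let H be the A-th highest boosted score among applicants 2, …, N, and let p_i = P(X₁ + b_i > H). The variable H is within |b| of the corresponding unboosted order statistic, so it tends to q in probability, uniformly in θ. Since f is bounded and continuous at q,

$$p_i-p_k=\mathbb E\int_{H-b_i}^{H-b_k}f(x)\,dx=(f(q)+o(1))(b_i-b_k).$$

In expectation, group i receives Nθ_i p_i seats under the bonus rule and Aθ_i under merit. As $A=N\sum_k\theta_kp_k$, we get $\mathbb Ed_i=N\theta_i\sum_k\theta_k(p_i-p_k)$. This proves the formula for 𝔼d. It also gives

$$b\cdot\mathbb Ed=\frac N2\sum_{i,k}\theta_i\theta_k(b_i-b_k)(p_i-p_k)=(1+o(1))Nf(q)\,b^\top\Sigma b .$$

The bonus rule with vector tb maximizes tb·d − ℓ. This maximum vanishes at t = 0 and has derivative b·d(tb) for almost every t. Integrating over [0,1] gives the formula for Y(b). Finally, 𝔼ℓ = b·𝔼d − Y(b).

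(iii) By (8), for every S,

$$\ell-b\cdot d-\delta\Big(\ell+\sum_iw_i|d_i|\Big)\ge-\max_S\big(b\cdot d-(1-2\delta)\ell\big)-\delta\sum_j(w_{g_j}-|X_j-\tau|)^+ .$$

The right side is nonpositive, so its mean is a lower bound for its mean restricted to 𝓔. Apply (i), and apply (ii) to b/(1−2δ). □

**Lemma A.6.** *Let the cost be M or ℓ. Let G ⊂ G⁺ ⊂ D depend on N, with $N\min_D\theta_*\to\infty$, and let G contain a fixed neighborhood B of s̄. Suppose that each θ ∈ G has a proposed selection which, on an overwhelming event 𝓔 determined by the current round, is feasible and leads into G⁺. Assume the following conditions.*

- *Margin: D contains every vector with coordinate sum one that is within sup-distance ηK²/A of the convex hull of G⁺.*
- *Cost: for some J ≥ 0 and some U with |U| ≤ N² on G⁺, we have $\mathbb E[(\mathrm{cost}+\Delta U)\mathbf 1_{\mathcal E}]\le J$ on G.*
- *Barrier: some Ψ ≥ 0 satisfies Ψ ≤ N⁻⁶ on B, Ψ ≥ 1 on G⁺∖G, and $\mathbb E[\Delta\Psi\mathbf 1_{\mathcal E}]\le N^{-6}$ on G.*

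*Then, for large N, some D-fair policy has long-run cost at most J + O(N⁻⁴).*

*Proof.* Follow the proposal while θ ∈ G and 𝓔 occurs. If the state has left G, or if 𝓔 fails, begin a reset in the current round. The selector can check both conditions before acting.

*The reset.* Keep an anchor z, which starts at the current state and moves to s̄ in N equal steps. Let n_i be the number of applicants from group i. If every n_i ≥ 2/(η min(ā, 1−ā)), advance the anchor one step to z′. Otherwise put z′ = z. In both cases the fractional allocation

$$\tilde m=As_t+A(z'-z)/\eta$$

has sum A and satisfies $0\le\tilde m_i\le n_i$.

We round this allocation greedily, as in carpool scheduling and online apportionment (Fagin & Williams, 1983; Cembrano et al., 2025). Let v = A(θ−z)/η. Among the non-integer coordinates of $\tilde m$, round up those with the smallest v_i and round down the others, keeping the sum equal to A. The result m is feasible, and the next value of v is $v'=v+m-\tilde m$.

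Write $v(I)=\sum_{i\in I}v_i$. We claim that v(I) ≤ χ(|I|) always holds for every set I of groups, where χ(k) = Kk(K−k). Initially v = 0. If v′(I) > v(I), then some i ∈ I was rounded up and some j ∉ I was rounded down, so v_i ≤ v_j. With k = |I|,

$$2v(I)\le v(I\setminus\{i\})+v(I\cup\{j\})\le\chi(k-1)+\chi(k+1)=2\chi(k)-2K .$$

Hence v′(I) ≤ v(I) + K ≤ χ(k), which proves the claim.

Since the coordinates of v sum to zero, the claim gives |v_i| ≤ K². By the margin condition, the state stays in D throughout the reset. When the anchor reaches s̄, the state lies in B, and we resume the proposal. The policy is therefore D-fair.

*The cost.* Both costs are at most $Z=N+\sum_j|X_j|$, and 𝔼Z² ≤ CN². By Cauchy–Schwarz, rounds in which 𝓔 fails contribute negligibly to the average cost. In every other reset round, the anchor advances with conditional probability at least 1/2, and the conditional expected cost is O(N). These rounds cost O(N²) in expectation per reset.

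Let R_T count the resets begun before time T. Each run of accepted proposals starts in B. Over such a run, Ψ increases by at least 1 − N⁻⁶ if the run leaves G, and by at least −N⁻⁶ otherwise. The barrier condition thus bounds the expected number of exits by N⁻⁶(T + 1 + 𝔼R_T). Adding the failures of 𝓔 gives 𝔼R_T ≤ 1 + 4N⁻⁶T.

Finally, telescoping U over each run bounds the expected cost of accepted proposals by JT + 2N²(1 + 𝔼R_T). Adding the cost of the resets, dividing by T and letting T → ∞ proves the lemma. □
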